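\documentclass{article}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{mathtools}
\renewcommand{\qedsymbol}{\rule{5pt}{5pt}}
\title{\bf From Weak to Strong Uniform Glivenko-Cantelli Classes by Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Crowe proved that the weak and strong uniform Glivenko-Cantelli properties coincide, with no regularity hypothesis on the class. We give a short proof from the definitions by applying the weak property to the empirical measure itself. It needs no boundedness of the class, no martingales and no imported concentration inequality.
\end{abstract}

\section*{Introduction}

Write $\mathcal{P}$ for the set of all probability measures on a measurable space $(S,\Sigma)$, and let $H$ be a family of measurable real functions on $S$, each integrable under every $P\in\mathcal{P}$. Put
\[ \|P-Q\|_H=\sup_{f\in H}|Pf-Qf|, \qquad \mu_x=\frac1k\sum_{i=1}^k\delta_{x_i}\quad (x\in S^k). \]
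The empirical measure $P_k$ is $\mu_x$, where $x$ consists of the first $k$ terms of an i.i.d.\ sequence with law $P$. The function $\|P_k-P\|_H$ need not be measurable, so one works with its measurable cover $\|P_k-P\|_H^*$. The family $H$ is called {\it weak uniform Glivenko-Cantelli} when
\[ \sup_{P\in\mathcal{P}}P^n\{\|P_n-P\|_H^*>\epsilon\}\longrightarrow 0 \]
as $n\to\infty$ for each $\epsilon>0$, and {\it strong uniform Glivenko-Cantelli} when
\[ \sup_{P\in\mathcal{P}}P^\infty\Big\{\sup_{k\ge n}\|P_k-P\|_H^*>\epsilon\Big\}\longrightarrow 0 \]
as $n\to\infty$ for each $\epsilon>0$.

\medskip\noindent
The second property plainly implies the first. Dudley, Gin\'e and Zinn [3] obtained the reverse implication for image admissible Suslin classes, and Crowe [1] obtained it in general. Crowe's proof has four ingredients: a uniform bound on the oscillations of the functions in $H$, taken from [2]; uniform convergence of $E\|P_n-P\|_H^*$ to zero; a transfer of bounded differences to measurable covers by means of perfect maps; and Kutin's extension [8] of McDiarmid's inequality. One can replace the last two by Doob's inequality together with the reverse submartingale property of the covers, due to Strobl [10]. One can also replace them by splitting the sample into independent blocks and using Hoeffding's inequality. Both variants still begin with the oscillation bound.

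\medskip\noindent
The proof below uses none of the four ingredients. Fix a large $m$, and draw $m$ points with replacement from a much longer sample of size $k$. Their empirical measure is usually close to $P_k$, since $P_k$ is itself a member of $\mathcal{P}$. It is also usually close to $P$, since the points behave like a sample from $P$. A single draw with both properties forces $P_k$ to be close to $P$. This reduces the theorem to an estimate for one measurable subset of $S^m$, which we get from Markov's inequality.

\medskip\noindent
The devices involved are familiar. Sampling from $P_k$ is Efron's bootstrap [4]. Intersecting two majorities and applying the triangle inequality is the basis of the confidence boosting method of Nemirovsky and Yudin [9]; see [6, Section 3.2]. Our Lemma is a crude bound of the type Hoeffding proved for $U$-statistics and their relatives [5, Section 5], and Joly and Lugosi [7] likewise use such a bound to control a proportion of bad tuples. The contribution here is to combine these devices into a proof of Crowe's theorem. No result from these papers is assumed.

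\section*{Background Material}

The measurable cover of a function $T\ge0$ on a probability space is a measurable function $T^*\ge T$, possibly taking the value $\infty$, such that $T^*\le U$ a.s.\ for every measurable $U\ge T$. If $A$ is measurable, then taking $U=\infty$ on $A$ and $U=\epsilon$ elsewhere shows that
\begin{equation}\label{cover}
T\le\epsilon\ \text{ outside } A \quad\Longrightarrow\quad T^*\le\epsilon\ \text{ a.s.\ outside } A.
\end{equation}
The only estimate we need does not involve $H$. In it, $\mu_x^m$ denotes the $m$-fold product of $\mu_x$.

\medskip\noindent
{\bf Lemma:} Let $P\in\mathcal{P}$ and $B\in\Sigma^m$ satisfy $P^m(B)\le1/4$. Then for every $k\ge1$ the set $A_k=\{x\in S^k:\mu_x^m(B)\ge3/4\}$ is measurable, and
\[ P^k(A_k)\le(2/3)^{r}, \qquad\text{where } r=\lfloor k/(4m^2)\rfloor. \]

\noindent
{\bf Proof:} The function $V(x)=\mu_x^m(B)$ is the average of the $k^m$ indicators
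\[ Z_i(x)=1_B(x_{i_1},\dots,x_{i_m}),\qquad i\in\{1,\dots,k\}^m, \]
so it is measurable. Let $1\le j\le r$, and let $W$ be any product of $j-1$ of these indicators, with repeats allowed and $W=1$ if $j=1$. Call $i$ {\it fresh} if its entries are distinct and avoid the at most $(j-1)m$ indices occurring in $W$. When the $m$ entries are chosen in turn, each has fewer than $jm$ values to avoid. Hence the proportion of tuples that are not fresh is at most $m\cdot jm/k\le1/4$.

If $i$ is fresh, then under $P^k$ the indicator $Z_i$ is independent of $W$ and has mean $P^m(B)$, so $E[WZ_i]\le\frac14E[W]$. For the other tuples, $E[WZ_i]\le E[W]$. Averaging over $i$ gives $E[WV]\le\frac12E[W]$. Since $V^{j-1}$ is an average of such products $W$, it follows that $E[V^j]\le\frac12E[V^{j-1}]$. Thus $E[V^r]\le2^{-r}$, and Markov's inequality gives $P^k(A_k)\le(4/3)^r\,2^{-r}=(2/3)^r$. $\qedsymbol$

\section*{Main Result}

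{\bf Theorem} (Crowe [1]){\bf :} If $H$ has the weak uniform Glivenko-Cantelli property, then it has the strong one.

\medskip\noindent
{\bf Proof:} Fix $\epsilon>0$. By hypothesis there is an $m$ such that, for every $Q\in\mathcal{P}$, the measurable set $B_Q=\{\|Q_m-Q\|_H^*>\epsilon/2\}\subseteq S^m$ satisfies $Q^m(B_Q)\le1/4$. A cover dominates its function, so
\[ \|\mu_y-Q\|_H\le\epsilon/2\qquad\text{for all } y\in S^m\setminus B_Q. \]

Fix $P\in\mathcal{P}$, and let $A_k$ be the sets of the Lemma for $B=B_P$. Given $x\in S^k\setminus A_k$, take $Q=\mu_x$. Then
\[ Q^m(B_P)+Q^m(B_Q)<\tfrac34+\tfrac14=1, \]
so some $y\in S^m$ lies in neither $B_P$ nor $B_Q$. Consequently
\[ \|\mu_x-P\|_H\le\|Q-\mu_y\|_H+\|\mu_y-P\|_H\le\epsilon. \]
By (\ref{cover}), $\|P_k-P\|_H^*\le\epsilon$ a.s.\ outside $A_k$. The Lemma now yields
\[ P^\infty\Big\{\sup_{k\ge n}\|P_k-P\|_H^*>\epsilon\Big\}\le\sum_{k\ge n}P^k(A_k)\le\sum_{k\ge n}(2/3)^{\lfloor k/(4m^2)\rfloor}. \]
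The last sum does not depend on $P$, and it tends to zero exponentially fast as $n\to\infty$. $\qedsymbol$

\medskip\noindent
{\bf Remarks:} The set $B_{\mu_x}$ and the point $y$ are used for one $x$ at a time, to prove a pointwise inequality, so they need not depend measurably on $x$. It also makes no difference whether $\|P_k-P\|_H^*$ is formed on $S^k$ or on $S^\infty$, because (\ref{cover}) applies on both spaces.

Only the symmetry of $\|P-Q\|_H$ and the triangle inequality were used. The same proof therefore gives the theorem with any $[0,\infty]$-valued pseudometric on $\mathcal{P}$ in place of $\|P-Q\|_H$.

\section*{References}

\noindent
[1] S.R. Crowe, Equivalence of Weak and Strong Uniform Glivenko-Cantelli Classes (2023). arXiv:2311.06324.

\medskip\noindent
[2] R.M. Dudley, Uniform Central Limit Theorems, second edition (2014). {\it Cambridge University Press}.

\medskip\noindent
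[3] R.M. Dudley, E. Gin\'e, and J. Zinn, Uniform and Universal Glivenko-Cantelli Classes (1991). {\it Journal of Theoretical Probability} {\bf 4}, 485--510.

\medskip\noindent
[4] B. Efron, Bootstrap Methods: Another Look at the Jackknife (1979). {\it Annals of Statistics} {\bf 7}, 1--26.

\medskip\noindent
[5] W. Hoeffding, Probability Inequalities for Sums of Bounded Random Variables (1963). {\it Journal of the American Statistical Association} {\bf 58}, 13--30.

\medskip\noindent
[6] D. Hsu and S. Sabato, Loss Minimization and Parameter Estimation with Heavy Tails (2013). arXiv:1307.1827.

\medskip\noindent
[7] E. Joly and G. Lugosi, Robust Estimation of U-statistics (2015). arXiv:1504.04580.

\medskip\noindent
[8] S. Kutin, Extensions to McDiarmid's inequality when differences are bounded with high probability (2002). Technical Report TR-2002-04, {\it Department of Computer Science, University of Chicago}.

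\medskip\noindent
[9] A.S. Nemirovsky and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization (1983). {\it Wiley}.

\medskip\noindent
[10] F. Strobl, On the Reversed Sub-martingale Property of Empirical Discrepancies in Arbitrary Sample Spaces (1995). {\it Journal of Theoretical Probability} {\bf 8}, 825--831.

\end{document}
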